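# Optimal Recourse for Consistent Low-Rank Approximation via Approximate Linear Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

In consistent low-rank approximation, $T$ vectors in $\mathbb R^d$ arrive one at a time. A learner must hold a $(1+\varepsilon)$-optimal $k$-dimensional subspace at every round while keeping its total movement, called the recourse, small. For integer entries bounded by $M$, the best previous recourse is $k^{3/2}\varepsilon^{-2}\,\mathrm{polylog}(TdM)$. We give two deterministic algorithms, SWAP-ALD and GLIDE-ALD. Both replace a retained direction when it becomes approximately linearly dependent on the discarded directions. SWAP-ALD replaces $O(\frac k\varepsilon\ln(TdM))$ directions in total and is accurate in all unitarily invariant norms at once. As a function of the growth of the top $k$ eigenvalues, its number of replacements is exactly minimax optimal among deterministic algorithms. GLIDE-ALD has recourse $O(\frac k\varepsilon\ln\frac{dM}{\varepsilon})$, which is independent of $T$. We also prove a lower bound of $\Omega(\frac k\varepsilon\ln M)$ that holds even when the stream is known in advance.

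## 1 Introduction

A principal subspace is often used as the feature space of another model, and that model has to be updated whenever the subspace moves. Woodruff and Zhou (2026) formalized this cost as *consistent low-rank approximation*, by analogy with consistent clustering (Lattanzi and Vassilvitskii, 2017).

At round $t=1,\ldots,T$, an adversary reveals $x_t\in\mathbb R^d$, and the learner outputs an orthogonal projection $P_t$ of rank $k$. Let $X_t$ have rows $x_1,\ldots,x_t$. Write $L_t(P)=\|X_t(I-P)\|_F^2$, and let $L_t^*$ be its minimum over projections of rank $k$. The learner must satisfy

$$L_t(P_t)\le(1+\varepsilon)L^*_t\quad\text{for all }t,\tag{1}$$

and it tries to minimize the *recourse*

$$\mathrm{Rec}=\sum_{t=1}^T\|P_t-P_{t-1}\|_F^2 .$$

One new row changes the optimal subspace by $O(1)$ in this measure (Woodruff et al., 2026, Section 7.5.2), so following the optimum costs $O(T)$. Woodruff and Zhou (2026) obtained much smaller bounds. For integer entries of magnitude at most $M$, they achieve $k^{3/2}\varepsilon^{-2}\,\mathrm{polylog}(TdM)$. For streams with polynomial online condition number, they achieve $k\varepsilon^{-2}\,\mathrm{polylog}(Td)$. They reach $O(\frac k\varepsilon\ln(TdM))$ only for the weaker additive error $\varepsilon\|X_t\|_F^2$, and they state a lower bound of $\Omega(\frac k\varepsilon\ln\frac Tk)$ for relative error. One obstacle is that $L_t^*$ can be exponentially small in $k$, even for integer matrices.

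Other methods do not close this gap. Frequent Directions (Ghashami et al., 2016) saves space but can have large recourse. Online PCA algorithms (Karnin and Liberty, 2015; Bhaskara et al., 2019; Braverman et al., 2020) use subspaces of dimension larger than $k$.

The known bounds thus differ by a factor of $\sqrt k/\varepsilon$ and several logarithms, which leaves the question: *what is the optimal recourse for relative error?* We split it into two parts.

1. Is $O(\frac k\varepsilon\ln(TdM))$ attainable with no assumption on conditioning?
2. For entries of a given size, must the recourse grow with $T$ at all?

### 1.1 Main Results

The answer to the first question is yes, and the answer to the second is no.

SWAP-ALD changes its subspace only by *swaps*, each of which replaces one direction and costs at most $2$ in recourse. It keeps every squared singular value of the residual within a factor $1+\varepsilon$ of the best possible. Suppose that the product of the top $k$ eigenvalues of $X_t^\top X_t$ grows by a factor at most $\Gamma>1$ after the rank reaches $k$. From that round on, SWAP-ALD makes at most $\lceil\log_{1+\varepsilon}\Gamma\rceil-1$ swaps, and no deterministic online algorithm can guarantee fewer. On integer streams this gives recourse $O(\frac k\varepsilon\ln(TdM))$.

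GLIDE-ALD has recourse $O(\frac k\varepsilon\ln\frac{2R}\varepsilon)$ on integer streams of any length whose rows have norm at most $R$. Our lower bound matches it whenever $\varepsilon\ge R^{-O(1)}$. Table 1 lists the bounds.

| Stream | Algorithm | Error | Recourse |
|---|---|---|---|
| integer | Woodruff and Zhou | additive | $O(\frac k\varepsilon\ln(TdM))$ |
| integer | Woodruff and Zhou | relative, Frobenius | $\frac{k^{3/2}}{\varepsilon^2}\mathrm{polylog}(TdM)$ |
| integer | **SWAP-ALD** | relative, all norms | $O(\frac k\varepsilon\ln(TdM))$ |
| integer | **GLIDE-ALD** | relative, Frobenius | $O(\frac k\varepsilon\ln\frac{dM}\varepsilon)$ |
| integer | **any, even offline** | relative, Frobenius | $\Omega(\frac k\varepsilon\ln M)$ |
| $\kappa=\mathrm{poly}(T)$ | Woodruff and Zhou | relative, Frobenius | $\frac{k}{\varepsilon^2}\mathrm{polylog}(Td)$ |
| $\kappa=\mathrm{poly}(T)$ | **SWAP-ALD** | relative, all norms | $O(\frac k\varepsilon\ln T)$ |

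*Table 1. Recourse bounds. "All norms" means all unitarily invariant norms, and $\kappa$ is the online condition number.*

### 1.2 Technical Contributions

We start from the way Li and Liao (2023) maintain a feature space for online kernel regression. They test each new vector by the approximate linear dependence (ALD) condition of Engel et al. (2004). They alter the basis one vector at a time, and they never restart. The product of the ALD errors is a determinant, so the eigenvalues of the data limit the number of alterations.

Their basis only grows, while ours must keep dimension $k$. Our first contribution is to reverse the test. We ask whether a *retained* feature is approximately linearly dependent on the *discarded* ones. The product of these errors is again a determinant, and it never decreases when a row arrives. Whenever some singular value of the residual is too large, a single swap multiplies this determinant by more than $1+\varepsilon$. The argument never needs a lower bound on $L_t^*$.

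Our second contribution removes the dependence on $T$. We cap the spectrum by an operator monotone function, so that very large eigenvalues stop causing swaps. We repair the resulting error by a rotation whose total length is controlled by an effective dimension. Finally, we spread each movement over many rounds.

## 2 Preliminary and Problem Setting

We identify a subspace with the orthogonal projection onto it. For subspaces $F\subseteq E$, the orthogonal complement of $F$ in $E$ is $E\ominus F$. A positive semidefinite (PSD) matrix $A$ has eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, with $\lambda_i(A)=0$ for $i>d$. Its pseudoinverse is $A^+$, and $V_k(A)=\prod_{i\le k}\lambda_i(A)$. If $U$ is an orthonormal basis of $F$, then $A|_F=U^\top AU$. An empty determinant equals $1$, and $\|\cdot\|_*$ is the nuclear norm.

### 2.1 Principal Angles

Two $k$-dimensional subspaces $P,P'$ have orthonormal bases $(p_i),(p'_i)$ with $\langle p_i,p'_i\rangle=\cos\theta_i$ for some $\theta_i\in[0,\pi/2]$, and with $\langle p_i,p_j'\rangle=0$ for $i\ne j$ (Björck and Golub, 1973). The spaces $\mathrm{span}(p_i,p_i')$ are mutually orthogonal. Computing in each of them gives

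$$\|P-P'\|_F^2=2\sum_i\sin^2\theta_i\ \le\ \|P-P'\|_*=2\sum_i\sin\theta_i\ \le\ 2\big(k-\dim(P\cap P')\big),\tag{2}$$

and $\|P-P'\|_*=2\|(I-P')P\|_*$.

A *swap* replaces $P$ by a subspace $P'$ with $\dim(P\cap P')=k-1$. By (2), an algorithm that makes $N$ swaps has recourse at most $2N$.

For $s\in[0,1]$, let $\gamma(P,P';s)$ be the subspace obtained by rotating every $p_i$ towards $p_i'$ through the angle $s\theta_i$.

### 2.2 Consistent Low-Rank Approximation

Throughout, $1\le k<d$ and $\varepsilon\in(0,1]$, and $P_0$ is arbitrary. Let $C_t=X_t^\top X_t$. Then $L_t(P)=\mathrm{tr}((I-P)C_t)$ and $L^*_t=\sum_{i>k}\lambda_i(C_t)$, which is nondecreasing in $t$.

Let $\tau$ be the first round at which $C_\tau$ has rank $k$. If there is no such round, our algorithms have zero loss and make at most $k$ swaps. We therefore assume $\tau\le T$, and we define the *volume growth*

$$\Gamma_T=V_k(C_T)/V_k(C_\tau).$$

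The online condition number $\kappa$ is $\|X_T\|_2$ divided by the smallest nonzero singular value of any $X_t$. Hence $\Gamma_T\le\kappa^{2k}$.

For integer streams, $R\ge1$ is a known bound on $\|x_t\|$. Entries bounded by $M$ allow $R=\sqrt dM$. Arithmetic is exact, and an eigendecomposition of order $m$ is charged $O(m^3)$ operations.

## 3 Minimizing the Number of Swaps

This section presents SWAP-ALD and answers the first question.

### 3.1 Algorithm

Let $A$ be PSD, and let $P\subseteq\mathrm{range}(A)$ have orthonormal basis $U$. For a unit vector $p\in P$, define the ALD error

$$\alpha_P(p)=\min_{z\perp P}\,(p-z)^\top A(p-z).$$

When $A=C_t$, this is the squared distance from the retained feature $X_tp$ to the span of the discarded features $X_tz$. Define also

$$\mathrm{Vol}(P;A)=1/\det(U^\top A^+U).$$

This is the determinant of a Schur complement, known as the shorted operator (Anderson, 1971). We need three standard properties of it.

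**Lemma 3.1.** *Let $P\subseteq \mathrm{range}(A)$ have dimension $k$.*

1. *If $A'\succeq A$, then $\mathrm{Vol}(P;A')\ge\mathrm{Vol}(P;A)$.*
2. *$\mathrm{Vol}(P;A)\le V_k(A)$, with equality if $P=\mathrm{range}(A)$.*
3. *For every unit $p\in P$, $\ \mathrm{Vol}(P;A)=\alpha_P(p)\,\mathrm{Vol}(P\ominus p;A)$.*

The algorithm maintains the invariant

$$\lambda_i\big((I-P)A(I-P)\big)\le(1+\varepsilon)\lambda_{k+i}(A),\qquad i=1,\ldots,d-k.\tag{3}$$

If (3) fails at an index $i$, it performs the following swap.

- Let $F$ be spanned by the top $i$ eigenvectors of $(I-P)A(I-P)$.
- Let $v$ minimize $v^\top Av$ over the unit vectors of $P\oplus F$. Put $p=Pv/\|Pv\|$ and $P_-=P\ominus p$.
- Let $(\lambda,p')$ be a top eigenpair of $(I-P_-)A(I-P_-)$. Put $P'=P_-\oplus p'$.

The next lemma is the main step. It shows that any violation of (3) exposes a retained direction that satisfies an ALD condition.

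**Lemma 3.2.** *Let $P\subseteq\mathrm{range}(A)$ have dimension $k$, and suppose that (3) fails at $i$. Then the swap is well defined, $P'\subseteq\mathrm{range}(A)$, and*

$$\mathrm{ALD}:\quad\alpha_P(p)<\frac{\lambda}{1+\varepsilon}.$$

*Moreover, $\mathrm{Vol}(P';A)>(1+\varepsilon)\mathrm{Vol}(P;A)$.*

We will apply the algorithm to several matrices. Call a sequence of PSD matrices *admissible* if $A_1\preceq A_2\preceq\cdots$ and $\mathrm{range}(A_t)=\mathrm{range}(C_t)$ for $t\le\tau$. The default is $A_t=C_t$.

> **Algorithm 1: SWAP-ALD**
>
> **Input:** $k$, $\varepsilon$, and an admissible sequence $(A_t)$ revealed online.
> **Initialize:** $P=P_0$.
>
> For $t=1,\ldots,T$:
> 1. Receive $x_t$ and form $A_t$.
> 2. If $t\le\tau$ and $x_t\notin P$, replace $P$ by the span of $x_t$ and a $(k-1)$-dimensional subspace of $P$ that contains $x_1,\ldots,x_{t-1}$.
> 3. While (3) fails for $A=A_t$, perform the swap above.
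> 4. Output $P_t=P$.

### 3.2 Recourse Bound

**Theorem 3.3.** *For every admissible sequence, $P_t$ satisfies (3) with $A=A_t$ at every round. SWAP-ALD makes at most $k$ swaps up to round $\tau$. The number $N_t$ of swaps in rounds $\tau+1,\ldots,t$ is either zero or satisfies*

$$(1+\varepsilon)^{N_t}<V_k(A_t)/V_k(A_\tau).$$

**Corollary 3.4.** *Let $A_t=C_t$. For every $t$ and every unitarily invariant norm,*

$$\|X_t(I-P_t)\|^2\le(1+\varepsilon)\min_{\mathrm{rank}(Y)\le k}\|X_t-Y\|^2 .$$

*On every stream, $\mathrm{Rec}\le2k+\frac{8k}\varepsilon\ln\kappa$. On every integer stream,*

$$\mathrm{Rec}\le2k+\frac{4k}{\varepsilon}\ln\frac{TR^2}{k}.$$

If $\Gamma_T\le\Gamma$ and $\Gamma>1$, then Theorem 3.3 gives $N_T\le\lceil\log_{1+\varepsilon}\Gamma\rceil-1$. This cannot be lowered by a single swap, even if only the Frobenius guarantee is required.

**Theorem 3.5.** *Let $d=k+1$ and $\Gamma>1$. For every deterministic online algorithm satisfying (1), there is a real stream with $\Gamma_T\le\Gamma$ on which the algorithm changes its subspace in at least $\lceil\log_{1+\varepsilon}\Gamma\rceil-1$ rounds after $\tau$.*

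### 3.3 Comparison with Previous Results

Corollary 3.4 improves the bound of Woodruff and Zhou (2026) by a factor of at least $\sqrt k/\varepsilon$ on integer streams, and by at least $1/\varepsilon$ on well-conditioned streams. It obtains relative error at their price for additive error. It also controls the spectral norm, and it charges in full for every replaced direction.

Counting updates by the growth of a determinant is a familiar device. It appears in maximum-volume pivoting (Gu and Eisenstat, 1996) and in rarely switching bandit algorithms (Abbasi-Yadkori et al., 2011). Woodruff and Yasuda (2022) used the integrality of pseudo-determinants to avoid condition numbers, as we do in Corollary 3.4.

What matters here is the choice of determinant. The usual volume $\det(U^\top AU)$ does not detect relative error. For example, take $A=\mathrm{diag}(a,1)$ and $k=1$. Repairing a subspace of loss $1+\varepsilon$ raises the usual volume only by the factor $a/(a-\varepsilon)$, which tends to $1$ as $a$ grows. The same repair raises $\mathrm{Vol}$ by the factor $1+\varepsilon$.

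## 4 Removing the Dependence on the Horizon

This section presents GLIDE-ALD and answers the second question. The stream is integer, and we set $\delta=\varepsilon/20$.

The factor $\ln T$ in Corollary 3.4 has two sources. The top eigenvalues may grow far above $L_t^*$, and $L_t^*$ itself may grow. We treat them in turn.

### 4.1 Capping the Spectrum

Define

$$H_t=\frac{\max\{1,L_t^*\}}{\delta},\qquad G_t=\Big(I+\frac{C_t}{H_t}\Big)^{-1},\qquad A_t=C_tG_t=H_t(I-G_t).\tag{4}$$

The matrix $H(I-(I+C/H)^{-1})$ is nondecreasing in both $C$ and $H$, and it has the same range as $C$. So $(A_t)$ is admissible. Its eigenvalues are at most $H_t$.

Let $\hat P_t$ be the output of SWAP-ALD on $(A_t)$ with accuracy $\delta$. The cap hides small errors along directions with very large eigenvalues. To correct them, let $\tilde P_t$ be the orthogonal complement of $\mathrm{range}(G_t(I-\hat P_t))$. It has dimension $k$ because $G_t$ is invertible.

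**Lemma 4.1.** *There is an absolute constant $c$ such that, for every $t$,*

$$L_t(\tilde P_t)\le(1+6\delta)L_t^*,\qquad \Lambda(t):=\sum_{s\le t}\|\tilde P_s-\tilde P_{s-1}\|_*\le\frac{ck}{\delta}\ln(R^2H_t).$$

This bound depends on the optimal loss rather than on the number of rounds.

### 4.2 Algorithm

One row adds at most $R^2$ to the loss of any subspace. Once $L_t^*$ is large, the learner can therefore lag behind $\tilde P_t$ by about $\delta L_t^*/R^2$ rounds. Dividing a rotation into $n$ equal steps divides its recourse by about $n$.

Let $s_1$ be the first round with $L^*_{s_1}\ge R^2/\delta$, or $\infty$ if there is none. Put $s_0=s_1$. For $j\ge1$, define

$$n_j=\lfloor\delta L^*_{s_j}/R^2\rfloor\ge1,\qquad s_{j+1}=s_j+n_j .$$

Epoch $j$ consists of the rounds $s_j+1,\ldots,s_{j+1}$.

> **Algorithm 2: GLIDE-ALD**
>
> **Input:** $k$, $\varepsilon$, $R$.
>
> For $t=1,\ldots,T$:
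> 1. Receive $x_t$ and compute $G_t$ and $A_t$ by (4).
> 2. Obtain $\hat P_t$ from one round of SWAP-ALD with accuracy $\delta$, and compute $\tilde P_t$.
> 3. If $t\le s_1$, output $P_t=\tilde P_t$.
> 4. If $t$ lies in epoch $j$, output $P_t=\gamma\big(\tilde P_{s_{j-1}},\tilde P_{s_j};(t-s_j)/n_j\big)$.

### 4.3 Theoretical Analysis

#### 4.3.1 Recourse analysis

The loss need not be convex along $\gamma$. The following weaker property is enough.

**Lemma 4.2.** *For all $k$-dimensional $P,P'$ and all $s\in[0,1]$,*

$$L_t(\gamma(P,P';s))-L_t^*\le\big(L_t(P)-L_t^*\big)+\big(L_t(P')-L_t^*\big).$$

**Theorem 4.3.** *On every integer stream with $\|x_t\|\le R$, of any length, GLIDE-ALD satisfies (1) and*

$$\mathrm{Rec}=O\Big(\frac k\varepsilon\ln\frac{2R}{\varepsilon}\Big).$$

Since slow rotations are cheap, a matching lower bound must force large movements in single rounds.

**Theorem 4.4.** *Let $d=k+1$, $\varepsilon\le1/36$ and $M\ge2$. There is a stream of $O(k^2\varepsilon^{-2}\ln M)$ integer rows, each with at most two nonzero entries and with entries bounded by $M$, on which every sequence $(P_t)$ satisfying (1) has*

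$$\mathrm{Rec}\ge\frac{k\log_2M}{288\,\varepsilon}.$$

These rows have norm at most $2M$. Taking $M=R/2$ in Theorem 4.4 and combining it with Theorem 4.3 gives the optimal rate.

**Corollary 4.5.** *Let $R\ge4$ and $R^{-O(1)}\le\varepsilon\le1/36$. Over integer streams of arbitrary length and dimension with row norms at most $R$, the optimal worst-case recourse is $\Theta(\frac k\varepsilon\ln R)$. The rate is the same for deterministic online, randomized online and offline algorithms.*

#### 4.3.2 Comparison with more results

The lower bound of Woodruff and Zhou (2026) is expressed through $\ln(T/k)$, and we do not use it. By Theorem 4.3, for fixed $k$ and $\varepsilon$, a lower bound on $\mathrm{Rec}$ for integer streams can grow without limit in $T$ only if the row norms grow with $T$. Theorem 4.4 makes the dependence on the entries explicit. When $M=T^{\Theta(1)}$ and $k/\varepsilon\le T^{1/3}$, it gives $\Omega(\frac k\varepsilon\ln T)$, which matches Corollary 3.4.

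#### 4.3.3 Computational complexity analysis

Both algorithms use $O(d^2)$ space, and $O(d^3)$ operations per round and per swap.

SWAP-ALD can also run on a sketch. We use Frequent Directions (Ghashami et al., 2016) with the subtracted mass added back as a multiple of the identity, as in Chen et al. (2020). Let $\ell=k+\lceil k/\varepsilon\rceil$, $S_0=0$ and $\Delta_0=0$. Set

$$\rho_t=\lambda_\ell(S_{t-1}+x_tx_t^\top),\qquad S_t=(S_{t-1}+x_tx_t^\top-\rho_tI)_+,\qquad\Delta_t=\Delta_{t-1}+\rho_t,$$

where $(\cdot)_+$ replaces negative eigenvalues by zero.

**Theorem 4.6.** *SWAP-ALD with $A_t=S_t+\Delta_tI$ satisfies $L_t(P_t)\le(1+\varepsilon)^2L_t^*$ for all $t$. On integer streams its recourse is at most $2k+\frac{4k}\varepsilon\ln\frac{TR^2}k$. It uses $O(dk/\varepsilon)$ space, and $O(dk^2/\varepsilon^2)$ operations per round and per swap.*

## 5 Conclusion

We determined the optimal recourse of consistent low-rank approximation by applying the ALD condition to the retained directions. The method gives the exact deterministic minimax number of swaps, accuracy in all unitarily invariant norms, and a recourse bound independent of the length of the stream.

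Two limitations remain. Theorems 4.3 and 4.4 differ by an additive $O(\frac k\varepsilon\ln\frac1\varepsilon)$, which matters when $\varepsilon$ is smaller than every inverse polynomial in $R$. Also, our bounds concern total movement, and a single round may contain many swaps.

## A Proof of Lemma 3.1

For $u\in\mathrm{range}(A)$, we have $u^\top A^+u=\max_y\,(2\langle u,y\rangle-y^\top Ay)$. If $A'\succeq A$, then $\mathrm{range}(A')\supseteq\mathrm{range}(A)$, and the formula gives $U^\top A'^+U\preceq U^\top A^+U$. This proves the first claim.

Let $E=\mathrm{range}(A)$, on which $A$ is positive definite. By interlacing inside $E$, the $i$-th smallest eigenvalue of $U^\top A^+U$ is at least $1/\lambda_i(A)$, with equality when $P=E$. This proves the second claim.

The block inverse formula inside $E$ gives

$$\mathrm{Vol}(P;A)=\frac{\det(A|_E)}{\det(A|_{E\ominus P})}.\tag{5}$$

Put $Q=E\ominus P$. Then

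$$\frac{\mathrm{Vol}(P;A)}{\mathrm{Vol}(P\ominus p;A)}=\frac{\det(A|_{Q\oplus p})}{\det(A|_Q)}=\min_{z\in Q}(p-z)^\top A(p-z).$$

Since $P^\perp=Q\oplus\ker A$, the minimum equals $\alpha_P(p)$. ∎

## B Proof of Lemma 3.2

Let $E=\mathrm{range}(A)$ and $\nu=\lambda_i((I-P)A(I-P))$. By assumption, $\nu>(1+\varepsilon)\lambda_{k+i}(A)\ge0$. The eigenvectors spanning $F$ thus have positive eigenvalues, so $F\subseteq E\ominus P$. Every unit $q\in F$ satisfies $q^\top Aq\ge\nu$.

The space $P\oplus F$ has dimension $k+i$. By the Courant–Fischer theorem,

$$v^\top Av\le\lambda_{k+i}(A)<\frac{\nu}{1+\varepsilon}.$$

Hence $v\notin F$, so $Pv\ne0$ and $p$ is defined.

Choose a unit $q\in F$ with $v\in\mathrm{span}(p,q)$. Let $\mu_-\le\mu_+$ be the eigenvalues of $A|_{\mathrm{span}(p,q)}$. This plane contains $v$ and is orthogonal to $P_-$. Therefore

$$\mu_-\le v^\top Av<\frac{q^\top Aq}{1+\varepsilon},\qquad 0<\nu\le\mu_+\le\lambda .$$

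Restricting $z$ to multiples of $q$ in the definition of $\alpha_P(p)$ gives

$$\alpha_P(p)\le p^\top Ap-\frac{(p^\top Aq)^2}{q^\top Aq}=\frac{\mu_+\mu_-}{q^\top Aq}<\frac{\lambda}{1+\varepsilon}.$$

Since $\lambda>0$, we have $p'\in E\ominus P_-$. So $P'$ is a $k$-dimensional subspace of $E$. For $z\perp P'$, we have $z^\top Ap'=\lambda z^\top p'=0$, and hence $\alpha_{P'}(p')=\lambda$. By Lemma 3.1(3),

$$\frac{\mathrm{Vol}(P';A)}{\mathrm{Vol}(P;A)}=\frac{\lambda}{\alpha_P(p)}>1+\varepsilon.\qquad∎$$

## C Proofs of Theorem 3.3 and Corollary 3.4

**Proof of Theorem 3.3.** For $t\le\tau$, the earlier rows span at most $k-1$ dimensions. So Step 2 is possible, and it keeps all rows inside $P$. It acts only when the rank increases, hence at most $k$ times. In these rounds $(I-P)A_t(I-P)=0$, so (3) holds and Step 3 does nothing.

At round $\tau$ we have $P=\mathrm{range}(A_\tau)$, so $\mathrm{Vol}(P;A_\tau)=V_k(A_\tau)$. From then on $P$ stays inside $\mathrm{range}(A_t)$. By Lemma 3.1(1), passing from $A_{t-1}$ to $A_t$ does not decrease $\mathrm{Vol}$. By Lemma 3.2, each swap multiplies it by more than $1+\varepsilon$. By Lemma 3.1(2), it is at most $V_k(A_t)$ throughout round $t$. Hence every loop terminates, (3) holds when it does, and $N_t$ obeys the stated bound. ∎

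**Proof of Corollary 3.4.** For $A=C_t$, condition (3) reads $\sigma_i^2(X_t(I-P_t))\le(1+\varepsilon)\sigma^2_{k+i}(X_t)$. Unitarily invariant norms are monotone in the singular values, and the truncated SVD is optimal in all of them. This gives the first claim.

By (2) and $\ln(1+\varepsilon)\ge\varepsilon/2$, we have $\mathrm{Rec}\le2k+\frac4\varepsilon\ln\Gamma_T$. In general $\Gamma_T\le\kappa^{2k}$.

For an integer stream, $C_\tau$ is an integer matrix of rank $k$. The number $V_k(C_\tau)$ is the sum of its principal minors of order $k$, so it is a positive integer. By the AM–GM inequality, $\Gamma_T\le V_k(C_T)\le(TR^2/k)^k$. ∎

## D Proof of Theorem 3.5

Let $m=\lceil\log_{1+\varepsilon}\Gamma\rceil-1$. Then $(1+\varepsilon)^m<\Gamma$, so we can fix $\varepsilon'>\varepsilon$ with $(1+\varepsilon')^m\le\Gamma$. The stream begins with $e_1,\ldots,e_{k+1}$. Thus $\tau=k$ and $V_k(C_k)=V_k(C_{k+1})=1$.

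Let $C\succ0$ be the current matrix. Let $P$ be the current output, with orthonormal basis $U$ and unit normal $q$. By (5), the approximation ratio of $P$ for any $C'\succ0$ is

$$\frac{q^\top C'q}{\lambda_{k+1}(C')}=\frac{V_k(C')}{\mathrm{Vol}(P;C')}.\tag{6}$$

Consider appending the row $\sqrt s\,Cq$, which gives $C(s)=C+sCqq^\top C$. By the Sherman–Morrison formula, $C(s)^{-1}-C^{-1}$ is a multiple of $qq^\top$. Since $U^\top q=0$, we get $\mathrm{Vol}(P;C(s))=\mathrm{Vol}(P;C)$ for all $s\ge0$.

The ratio (6) for $C(s)$ is continuous in $s$. It is at most $1+\varepsilon$ at $s=0$, and it tends to infinity with $s$. Choose $s$ so that it equals $1+\varepsilon'$. Then $P$ violates (1), so the algorithm must change it. Moreover,

$$V_k(C(s))=(1+\varepsilon')\mathrm{Vol}(P;C)\le(1+\varepsilon')V_k(C).$$

Repeating this step $m$ times forces $m$ changes, with $\Gamma_T\le(1+\varepsilon')^m\le\Gamma$. ∎

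## E Proof of Lemma 4.1

Write $\hat Q_t=I-\hat P_t$, $\tilde Q_t=I-\tilde P_t$ and $Z_t=G_t\hat Q_t$. Then $\tilde Q_t=Z_tZ_t^+$.

### E.1 Bounding the loss

Summing (3), with accuracy $\delta$, and using $A_t\preceq C_t$ gives $\mathrm{tr}(\hat Q_tA_t)\le(1+\delta)L_t^*$. For a unit vector $q\perp\hat P_t$, it follows that

$$\|G_tq\|\ge q^\top G_tq=1-\frac{q^\top A_tq}{H_t}\ge1-(1+\delta)\delta\ge1-2\delta .$$

So the nonzero singular values of $Z_t$ are at least $1-2\delta$, and $\tilde Q_t\preceq(1-2\delta)^{-2}Z_tZ_t^\top$. Since $G_tC_tG_t\preceq A_t$,

$$L_t(\tilde P_t)\le\frac{\mathrm{tr}(\hat Q_tG_tC_tG_t)}{(1-2\delta)^2}\le\frac{1+\delta}{(1-2\delta)^2}L_t^*\le(1+6\delta)L_t^* .$$

The last step uses $\delta\le1/20$.

### E.2 Bounding the movement

We have $(I-\tilde Q_{s-1})Z_{s-1}=0$, $\|Z_s^+\|_2\le2$ and $\|G_s\|_2\le1$. Therefore

$$\begin{aligned}\|\tilde P_s-\tilde P_{s-1}\|_*&=2\|(I-\tilde Q_{s-1})(Z_s-Z_{s-1})Z_s^+\|_*\\&\le4\|\hat P_s-\hat P_{s-1}\|_*+4\|G_s-G_{s-1}\|_* .\end{aligned}\tag{7}$$

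We sum the two terms separately.

*The first term.* Choose $k$ linearly independent rows among the first $\tau$. Let $C'\preceq C_\tau$ be the sum of their outer products. Then $V_k(C')\ge1$ by integrality, and $\mathrm{tr}\,C'\le kR^2$. Since $H_\tau\ge1$, the AM–GM inequality gives

$$V_k(A_\tau)\ge\prod_{i\le k}\frac{\lambda_i(C')}{1+\lambda_i(C')}\ge(1+R^2)^{-k}.$$

Also $V_k(A_t)\le H_t^k$. By Theorem 3.3 and (2),

$$\sum_{s\le t}\|\hat P_s-\hat P_{s-1}\|_*\le2k+\frac{4k}\delta\ln\big((1+R^2)H_t\big).$$

*The second term.* Consider the effective dimension

$$D_s(H)=\mathrm{tr}\big(I-(I+C_s/H)^{-1}\big)=\sum_i\frac{\lambda_i(C_s)}{\lambda_i(C_s)+H}.$$

For $H\ge H_s$, it satisfies $0\le-HD_s'(H)\le D_s(H)\le k+L_s^*/H\le k+1$.

Pass from $G_{s-1}$ to $G_s$ in two steps. First raise $H_{s-1}$ to $H_s$. This adds a PSD matrix of trace

$$a_s=D_{s-1}(H_{s-1})-D_{s-1}(H_s)\le(k+1)\ln(H_s/H_{s-1}).$$

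Then replace $C_{s-1}$ by $C_s$. This subtracts a PSD matrix of trace

$$b_s=D_s(H_s)-D_{s-1}(H_s).$$

The sum $\sum_{s\le t}(b_s-a_s)$ telescopes to $D_t(H_t)\le k+1$. Hence

$$\sum_{s\le t}\|G_s-G_{s-1}\|_*\le\sum_{s\le t}(a_s+b_s)\le(k+1)(1+2\ln H_t).$$

Substituting both sums into (7), and using $H_t\ge20$, proves the bound on $\Lambda(t)$. ∎

## F Proofs of Lemma 4.2 and Theorem 4.3

**Proof of Lemma 4.2.** Let $W_i=\mathrm{span}(p_i,p_i')$ be as in Section 2.1, and let $m_i$ be the largest eigenvalue of $C_t|_{W_i}$. The quadratic form $g_i(u)=m_i\|u\|^2-u^\top C_tu$ is PSD on $W_i$.

Put $b=\mathrm{tr}\,C_t-\sum_im_i$. A subspace spanned by unit vectors $u_i\in W_i$ has loss $b+\sum_ig_i(u_i)$. Taking the $u_i$ to be top eigenvectors shows that $b\ge L_t^*$.

The subspace $\gamma(P,P';s)$ is spanned by unit vectors $u_i=a_ip_i+a_i'p_i'$ with $a_i,a_i'\ge0$. Since $\langle p_i,p_i'\rangle\ge0$, we have $a_i^2+a_i'^2\le1$. By the triangle and Cauchy–Schwarz inequalities, $g_i(u_i)\le g_i(p_i)+g_i(p_i')$. Summing over $i$ gives

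$$L_t(\gamma(P,P';s))\le L_t(P)+L_t(P')-b\le L_t(P)+L_t(P')-L_t^*.\qquad∎$$

**Proof of Theorem 4.3.** We first check (1). For $t\le s_1$, it follows from Lemma 4.1.

Let $t$ lie in epoch $j$, and let $s\in\{s_{j-1},s_j\}$. The $n_j$ are nondecreasing, so $t-s\le2n_j$. Hence

$$L_t(\tilde P_s)\le(1+6\delta)L_s^*+2n_jR^2\le(1+8\delta)L_t^* .$$

By Lemma 4.2, $L_t(P_t)\le(1+16\delta)L_t^*\le(1+\varepsilon)L_t^*$.

We now bound the recourse. For $t\le s_1$, we have $L_t^*\le R^2/\delta+R^2$, so $H_t\le2R^2/\delta^2$. By (2) and Lemma 4.1, these rounds cost $O(\frac k\delta\ln\frac R\delta)$.

The output at round $s_j$ is $\tilde P_{s_{j-1}}$, which is where the rotation of epoch $j$ starts. Let $\theta_i$ be the principal angles between $\tilde P_{s_{j-1}}$ and $\tilde P_{s_j}$. Using $\theta_i\le\frac\pi2\sin\theta_i$ and (2), epoch $j$ costs at most

$$2n_j\sum_i\sin^2\frac{\theta_i}{n_j}\le\frac{\pi^2}{4n_j}\|\tilde P_{s_j}-\tilde P_{s_{j-1}}\|_*\le\frac{\pi^2}{4}\cdot\frac{\Lambda(s_j)-\Lambda(s_{j-1})}{n_j}.$$

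Group the epochs by the integer $r\ge0$ with $2^r\le n_j<2^{r+1}$. In group $r$ we have $H_{s_j}\le2^{r+1}R^2/\delta^2$, and the differences of $\Lambda$ telescope. By Lemma 4.1, all epochs together cost at most

$$\frac{\pi^2}4\sum_{r\ge0}2^{-r}\,\frac{ck}\delta\ln\frac{2^{r+1}R^4}{\delta^2}=O\Big(\frac k\delta\ln\frac R\delta\Big).\qquad∎$$

## G Proof of Theorem 4.4

We build two blocks of coordinates whose smallest eigenvalues can be adjusted on $\Omega(k\log M)$ scales. On each scale, the blocks then overtake each other $\Omega(1/\varepsilon)$ times. Set

$$b=\lfloor\log_2M\rfloor,\quad B=2^b,\quad m=\Big\lfloor\frac{k+1}2\Big\rfloor,\quad h=\Big\lfloor\frac1{36\varepsilon}\Big\rfloor,\quad n=(h+2)bm,\quad N=\Big\lceil\frac{8n}\varepsilon\Big\rceil .$$

Split the $k+1$ coordinates into two blocks of size $m$, with one spare coordinate if $k$ is even. Every row will be supported on one of these parts, so every $C_t$ is block diagonal.

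### G.1 The smallest eigenvalue of a block

Inside a block, let $g=(1,B,\ldots,B^{m-1})$. The *anchors* are the rows $Be_j-e_{j+1}$ for $j<m$. They span $g^\perp$, and the matrix they form has all its singular values at least $B-1\ge B/2$.

The stream starts with $N$ copies of every anchor of both blocks. If there is a spare coordinate $e$, it also contains $N$ copies of $Be$.

For $0\le i\le bm$, a *probe of level $i$* is a row $x=2^re_j$ with $0\le r\le b$, $1\le j\le m$ and $r+b(j-1)=i$. Thus $\langle x,g\rangle=2^i$. The *weight* $w$ of a block is the sum of $\langle x,g\rangle^2$ over the probes it has received. Each block will receive at most $n$ probes.

We claim that the smallest eigenvalue $\lambda$ of a block satisfies

$$\frac{w}{(1+\varepsilon)\|g\|^2}\le\lambda\le\frac w{\|g\|^2}\le nB^2 .\tag{8}$$

Let $Y$ be the sum of the outer products of the block's probes, so that $\|Y\|_2\le nB^2$. Let $\bar g=g/\|g\|$. The upper bounds follow by testing with $\bar g$.

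For the lower bound, write a unit vector as $u=a\bar g+z$ with $z\perp g$. Young's inequality gives

$$u^\top Yu\ge\frac{a^2\,\bar g^\top Y\bar g}{1+\varepsilon}-\frac{z^\top Yz}{\varepsilon}.$$

The anchors contribute at least $\frac{NB^2}4\|z\|^2\ge\frac{2nB^2}\varepsilon\|z\|^2$ to the quadratic form. The total is therefore at least

$$\frac{a^2\,\bar g^\top Y\bar g}{1+\varepsilon}+nB^2\|z\|^2\ge\frac{\bar g^\top Y\bar g}{1+\varepsilon}.$$

This proves (8).

### G.2 Forcing the movement

After the anchors come the stages $i=1,\ldots,bm$. Stage $i$ has three parts.

1. Send two probes of level $i-1$ to block 1.
2. Send $2h$ probes of level $i$, alternating between the blocks and starting with block 2.
3. Send two probes of level $i-1$ to block 2.

Each block receives $h+2$ probes and gains weight $(h+\frac12)4^i$. So the two weights are equal between stages. During stage $i$, both are at most $\frac43(h+\frac12)4^i\le2h\,4^i$.

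Just before and just after each probe of part 2, the weights differ by $4^i/2$, and that probe changes which block is lighter. At these moments the larger weight is positive, and it is at least $1+\frac1{4h}\ge1+9\varepsilon$ times the smaller one.

Fix such a moment, and let $\lambda$ be the smallest eigenvalue of the lighter block. By (8) and $1+9\varepsilon\ge(1+\varepsilon)(1+4\varepsilon)$, all eigenvalues of the other block are positive and at least $(1+4\varepsilon)\lambda$. The same holds for the eigenvalue $NB^2$ of the spare coordinate. Hence $L_t^*=\lambda$.

Let $q$ be the unit normal of $P_t$, and let $\beta$ be its squared mass outside the lighter block. If $\lambda=0$, then (1) forces $\beta=0$. Otherwise

$$(1+4\varepsilon\beta)\lambda\le q^\top C_tq\le(1+\varepsilon)\lambda,$$

so $\beta\le1/4$.

Now let $q$ and $q'$ be the normals just before and just after a probe of part 2. Let $\theta$ be the angle between them, and let $\Pi$ project onto the block that was lighter before the probe. The nonzero eigenvalues of $qq^\top-q'q'^\top$ are $\pm\sin\theta$. Therefore

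$$\sin\theta\ge\mathrm{tr}\big(\Pi(qq^\top-q'q'^\top)\big)\ge\tfrac34-\tfrac14=\tfrac12 .$$

This round costs $2\sin^2\theta\ge1/2$. There are $2hbm$ such rounds, so

$$\mathrm{Rec}\ge hbm\ge\frac1{72\varepsilon}\cdot\frac{\log_2M}2\cdot\frac k2=\frac{k\log_2 M}{288\,\varepsilon}.$$

The stream has at most $kN+2n=O(k^2\varepsilon^{-2}\ln M)$ rows. ∎

## H Proof of Theorem 4.6

By induction, $\mathrm{rank}(S_t)<\ell$. Hence $S_{t-1}+x_tx_t^\top-S_t$ lies between $0$ and $\rho_tI$, and it has trace $\ell\rho_t$. It follows that

$$A_t\succeq A_{t-1},\qquad0\preceq C_t-S_t\preceq\Delta_tI,\qquad\mathrm{tr}(C_t-S_t)=\ell\Delta_t .$$

Since $\ell>k$, we have $A_t=C_t$ for $t\le\tau$. So the sequence is admissible. Moreover,

$$\sum_{i\le k}\lambda_i(A_T)\le\mathrm{tr}\,S_T+k\Delta_T\le\mathrm{tr}\,C_T\le TR^2 .$$

The recourse bound now follows as in Corollary 3.4.

For the loss, put $u=\sum_{i>k}\lambda_i(S_t)$. By Weyl's inequality,

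$$u+\ell\Delta_t=\mathrm{tr}\,C_t-\sum_{i\le k}\lambda_i(S_t)\le L_t^*+k\Delta_t .$$

In particular $(\ell-k)\Delta_t\le L_t^*$. So $k\Delta_t\le\varepsilon L_t^*$, and $u+\ell\Delta_t\le(1+\varepsilon)L_t^*$.

Condition (3) for $A_t$ reads

$$\lambda_i\big((I-P_t)S_t(I-P_t)\big)\le(1+\varepsilon)\lambda_{k+i}(S_t)+\varepsilon\Delta_t .$$

The left side is nonzero for fewer than $\ell$ indices. Summing over them gives $\mathrm{tr}((I-P_t)S_t)\le(1+\varepsilon)u+\varepsilon\ell\Delta_t$. Therefore

$$L_t(P_t)\le\mathrm{tr}((I-P_t)S_t)+\ell\Delta_t\le(1+\varepsilon)(u+\ell\Delta_t)\le(1+\varepsilon)^2L_t^* .$$

Finally, store $P$ and $S_t$ in factored form. The space $W=P+\mathrm{range}(S_t)$ has dimension less than $2\ell$, and $A_t=\Delta_tI$ on $W^\perp$. In a swap, the eigenvalues belonging to $F$ and $p'$ exceed $\Delta_t$, so $F$ and $p'$ lie in $W$. Each sketch update, test and swap therefore reduces to eigendecompositions of order $O(\ell)$. It takes $O(d\ell^2)$ operations and $O(d\ell)$ space. ∎
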